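# Sharp Limits of Federated Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Accelerated SGD (FedAc; Yuan and Ma, 2020) runs a momentum method on each of $M$ workers and averages their states $R$ times in $T$ steps. It deliberately weakens the acceleration to keep the local runs stable. For strongly convex, third-order smooth objectives its communication overhead is $\tilde O(T^{-2}R^{-6})$, against $\tilde O(T^{-2}R^{-2})$ for Federated Averaging (FedAvg).

We show that on ill-conditioned, nearly quadratic problems, no time-invariant linear method improves the exponent $6$ in its long-run error, however much memory it uses. One two-dimensional objective is hard for all such methods. The gain over FedAvg also *requires* instability: every stable method is held to the exponent $2$, and we give a tight interpolation between the two exponents. The other losses in the FedAc bound can be removed. Plain Nesterov momentum with averaging attains our lower bound and keeps the fully accelerated deterministic rate.

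## 1 Introduction

When many workers train one model, exchanging their states often costs far more than computing a gradient. Local methods address this by taking many steps between exchanges.

We consider the minimization of a convex function $F$ by $M$ workers with independent stochastic gradients. Each worker takes $T$ steps, and the workers synchronize every $K$ steps, for $R=T/K$ rounds in total. FedAvg (McMahan et al., 2017) runs SGD on each worker and averages the iterates. FedAc (Yuan and Ma, 2020) replaces SGD by a two-buffer accelerated method and averages both buffers.

Yuan and Ma showed that Nesterov's method can separate nearby initial points exponentially fast. They therefore tuned FedAc to give up part of the acceleration in return for stability over one round. If $F$ is $\mu$-strongly convex and $L$-smooth, its Hessian is $Q$-Lipschitz, and the noise level is $\sigma$, their bounds on the cost of infrequent synchronization are
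$$
\tilde O\Big(\frac{Q^2\sigma^4}{\mu^5T^2R^2}\Big)\ \text{ for FedAvg},\qquad
\tilde O\Big(\frac{Q^2\sigma^4}{\mu^5T^2R^6}\Big)\ \text{ for FedAc}.
$$
Could a better local optimizer improve $R^{-6}$? And is the loss of acceleration needed?

We study these questions for *stationary methods*: all time-invariant linear optimizers with one gradient per step and any number of buffers, parallelized by averaging. Such a method converges geometrically, with some time constant $\tau$, down to an error floor. For a run of $T$ steps one takes $\tau\approx T$, up to a logarithm. We focus on fewer than $\sqrt\kappa$ rounds per time constant, where $\kappa=L/\mu$. In this regime accelerated minibatch SGD has too few steps to converge, so local steps matter.

- **The exponent 6 is optimal for every amount of memory** (Theorem 3.1). This holds as long as the FedAc overhead is below $\sigma^2/(\mu TR)$.
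- **Instability is necessary for communication efficiency.** A stable method has the overhead of FedAvg. If perturbations may grow by $e^N$ per time constant, with $1\le N\le R$, the best overhead improves on FedAvg by a factor of order $N^4$ (Theorem 3.1 and Proposition 3.3).
- **No acceleration has to be given up** (Theorem 3.2). The untempered method, which Yuan and Ma call *vanilla FedAc*, attains the optimal overhead. For general convex objectives it lowers the number of rounds sufficient for linear speedup from $\max\{T^{1/4}M^{1/4},T^{1/6}M^{1/2}\}$ to $T^{1/6}M^{1/2}$.

**Table 1: Rounds per time constant for linear speedup**, meaning a floor of $O(\sigma^2/(\mu M\tau))$. Here $q=Q^2\sigma^2/(\mu^4\tau)$ and $M$ exceeds a large constant. Constants are omitted, and entries below 1 are read as 1.

| Method | Type | Rounds | Reference |
|---|---|---|---|
| FedAvg | sufficient | $(qM)^{1/2}$ | Yuan and Ma |
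| Any stable stationary method | necessary | $\min\{(qM)^{1/2},\kappa\}$ | **Theorem 3.1** |
| FedAc-II | sufficient | $\max\{(qM)^{1/6},\sqrt\kappa\}$ | Yuan and Ma |
| Vanilla FedAc | sufficient | $(qM)^{1/6}$ | **Theorem 3.2** |
| Any stationary method | necessary | $\min\{(qM)^{1/6},\sqrt\kappa,M\}$ | **Theorem 3.1** |

**Table 2: Convergence rates under third-order smoothness.** Logarithms and constants, including those in exponents, are omitted. The initial distance to the optimum is at most $D$.

| Case | Method | Error after $T$ steps |
|---|---|---|
| $\mu>0$ | FedAc-II | $LD^2e^{-\max\{T/\kappa,\sqrt{TR/\kappa}\}}+\frac{\sigma^2}{\mu MT}\big(1+\frac{\kappa}{R^2}\big)+\frac{Q^2\sigma^4}{\mu^5T^2R^6}$ |
| | Vanilla (**Theorem 3.2**) | $LD^2e^{-T/\sqrt\kappa}+\frac{\sigma^2}{\mu MT}+\frac{Q^2\sigma^4}{\mu^5T^2R^6}$ |
| $\mu=0$ | FedAc-II | $\frac{LD^2}{TR}+\frac{\sigma D}{\sqrt{MT}}+\big(\frac{L\sigma^2D^4}{MTR^2}\big)^{1/3}+\big(\frac{Q\sigma^2D^5}{TR^3}\big)^{1/3}$ |
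| | Vanilla (**Theorem 3.4**) | $\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt{MT}}+\big(\frac{Q\sigma^2D^5}{TR^3}\big)^{1/3}$ |

### 1.1 Related work

Woodworth et al. (2021) determined the minimax rate for smooth convex objectives up to a logarithmic factor. For Lipschitz Hessians they proved a lower bound for zero-respecting algorithms with bounded variance, and left open how far the FedAc guarantee can be improved. Their $Q$-dependent term is $\sqrt{Q\sigma}D^2/(K^{1/4}R^2)$, up to logarithms. Our class of algorithms is narrower. Where our general convex bound matches the FedAc term, it exceeds theirs by a factor of order at least $\sqrt R$.

The closest algorithm-specific bounds are those of Woodworth et al. (2020) and Glasgow et al. (2022) for FedAvg. They use the drift that noise creates on an asymmetric objective, and so do we. Glasgow et al. also bound the bias of SGD sharply under third-order smoothness. Patel et al. (2026) give lower bounds for Local SGD with heterogeneous workers, and Huang and Pu (2025) bound from below the consensus error of certain momentum-tracking families. These results concern specified recursions, whereas ours must handle arbitrary memory.

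For quadratics, accelerated local SGD is already optimal (Woodworth et al., 2020). Other improvements use Hessian-vector products (Bullins et al., 2021) or structure in the individual samples (Dahan et al., 2026; Novoselov et al., 2026). We use the same oracle as FedAc.

Chen et al. (2018) studied the tradeoff between stability and convergence. Attia and Koren (2021) extended the instability of Nesterov's method to uniform stability. We relate instability to *communication*, and the relation applies even to methods that converge no faster than gradient descent.

Our state-space model is that of Lessard et al. (2016). Mohammadi et al. (2022) compare settling time with steady-state error for sequential momentum methods. Lemma 4.1(a) is the known gain-margin formulation of convergence on quadratics; see Wu et al. (2024), who trace it to Tannenbaum and to Ugrinovskii et al. Lemma 4.1(b) is a converse to the circle criterion, related to the limits on sector-bounded problems in Lessard and Seiler (2020). Those works bound convergence rates. We bound the response on short time scales, in the spirit of the gain–phase relation of Bode (1945).

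## 2 Preliminaries

### 2.1 Assumptions

**Assumption 1.** Let $Q,\sigma>0$.

(a) $F:\mathbb R^d\to\mathbb R$ is twice differentiable, has a minimizer $w^*$, and satisfies $\mu I\preceq\nabla^2F\preceq LI$.

(b) $\nabla^2F$ is $Q$-Lipschitz in operator norm.

(c) A query at $w$ returns $\nabla F(w)+\xi$, using a fresh independent sample, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^4\le\sigma^4$.

This is Assumption 2 of Yuan and Ma, with third-order smoothness written as a Lipschitz condition on the Hessian. We take $\mu>0$ except in Section 3.3.

### 2.2 Notations

We write $F^*=F(w^*)$. A superscript $m$ indexes workers, and a bar denotes the average over workers. For a random vector, $\|X\|_{L^k}=(\mathbb E\|X\|^k)^{1/k}$. The symbols $c$, $O$ and $\Omega$ stand for universal constants, which we do not optimize, and $\tilde O$ also hides logarithms.

## 3 Main results

### 3.1 Algorithm class: stationary methods

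A *stationary method* with $p$ buffers consists of a real $p\times p$ matrix $A$, columns $B,\mathbf e$, and rows $C,\hat C$, such that
$$A\mathbf e=\mathbf e,\qquad C\mathbf e=\hat C\mathbf e=1 .$$
These identities express translation invariance. Worker $m$ holds a state $S^m_t\in\mathbb R^{p\times d}$, and points of $\mathbb R^d$ are treated as rows.

> **Algorithm 1.** Set $S_0^m=\mathbf e\,w_0$. At each step $t$, every worker $m$ does the following.
> 1. Query a stochastic gradient $g_t^m$ at $w_t^m=CS_t^m$.
> 2. Set $S_{t+1}^m=AS_t^m-Bg_t^m$.
> 3. If $K$ divides $t+1$, replace $S^m_{t+1}$ by $\bar S_{t+1}$.
>
> A run stopped at time $t$ averages once more and returns $\hat w_t=\hat C\bar S_t$.

The class contains FedAvg with a constant step size and FedAc with any values of its four hyperparameters. It also contains local heavy ball, mixtures of several momenta, moving averages of iterates, and fixed gradient delays.

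Write $A_\lambda=A-\lambda BC$. We describe a method by three quantities.

- It has **time constant $\tau$** if $A_\lambda$ has spectral radius at most $e^{-1/\tau}$ for all $\lambda\in[\mu,L]$. This only asks for convergence on noiseless quadratics.
- It has **growth rate $\nu\ge0$** if there is a constant $c_\nu$ such that
$$\|S_t-S'_t\|\le c_\nu e^{\nu t}\|S_0-S'_0\|$$
for all $t$, all objectives on $\mathbb R^2$ satisfying Assumption 1(a,b), and all pairs of noiseless single-worker runs from arbitrary states. It is *stable* if $\nu=0$. The value $\nu=\infty$ imposes no condition.
- Its **floor** on a given problem is
$$\mathcal E=\liminf_{n\to\infty}\frac1n\sum_{t<n}\mathbb E[F(\hat w_t)-F^*].$$

For fixed hyperparameters, the FedAc guarantees hold at every stopping time and have the form "exponentially decaying term plus $\varepsilon$". Any guarantee of this form has $\varepsilon\ge\mathcal E$.

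### 3.2 Theorems for strongly convex objectives

#### 3.2.1 Lower bound for all stationary methods

For $1\le K\le\tau$, define
$$r=\tau/K,\qquad N=\min\{r,\max\{1,\nu\tau\}\}.$$
Thus $r$ is the number of rounds per time constant, and $N$ measures the permitted instability.

**Theorem 3.1 (Lower bound).** *Suppose $\kappa\ge500\,rN$. There is a problem on $\mathbb R^2$ with additive Gaussian noise that satisfies Assumption 1 and has the following property. For every $M$ and $w_0$, every stationary method with time constant $\tau$ and growth rate $\nu$ has*
$$
\mathcal E\ \ge\ c\,\min\Big\{\frac{Q^2\sigma^4}{\mu^5\tau^2r^2N^4},\ \frac{\sigma^2}{\mu\tau N}\Big\}.\tag{3.1}
$$
*In particular:*

*(a) If $r\le\sqrt{\kappa/500}$, then with no stability requirement,*
$$\mathcal E\ge c\min\Big\{\frac{Q^2\sigma^4}{\mu^5\tau^2r^6},\frac{\sigma^2}{\mu\tau r}\Big\}.$$

*(b) If $r\le\kappa/500$, then for stable methods,*
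$$\mathcal E\ge c\min\Big\{\frac{Q^2\sigma^4}{\mu^5\tau^2r^2},\frac{\sigma^2}{\mu\tau}\Big\}.$$

**Remark.** The first term of (3.1) is the smaller one whenever $\tau\ge Q^2\sigma^2/\mu^4$. The error is a bias, so a long average of the iterates does not remove it. For the averaged query point, it already appears on the time scale $\tau$ (Appendix A.1).

**Remark.** The range of $r$ in (a) is sharp up to a constant. Store $K$ copies of Nesterov's method with step size $1/L$ in a cyclic register, and update one copy per step. This stationary method has time constant $K\sqrt\kappa$, so $r=\sqrt\kappa$. Each copy is averaged between any two of its queries. It therefore runs with minibatches of size $M$, and the floor tends to zero as $M\to\infty$.

#### 3.2.2 Matching upper bounds

Fix $\tau\ge\sqrt\kappa$, and put $\theta=1/\tau$, $\eta=\theta^2/\mu$ and $\gamma=\theta/\mu$. *Vanilla FedAc* has state $(x,z)$ and output $\bar x$. Its local step is
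$$
y=\frac{x+\theta z}{1+\theta},\qquad x^+=y-\eta g,\qquad z^+=(1-\theta)z+\theta y-\gamma g,\tag{3.2}
$$
where $g$ is a stochastic gradient at $y$. This is Nesterov's method, and its parameters do not depend on $K$. Define
$$\Psi(x,z)=F(x)-F^*+\tfrac\mu2\|z-w^*\|^2,\qquad \Psi_0=\Psi(w_0,w_0).$$

**Theorem 3.2 (Convergence of vanilla FedAc).** *Vanilla FedAc has time constant $\tau$. Under Assumption 1, for all $M,K\ge1$ and $t\ge0$,*
$$
\mathbb E[F(\bar x_t)-F^*]\le 2e^{-t/(4\tau)}\Psi_0+\frac{4\sigma^2}{\mu M\tau}+6\cdot10^6\,\frac{Q^2\sigma^4\min\{K,\tau\}^6}{\mu^5\tau^8}.
$$

The last term matches the first term of Theorem 3.1(a) up to a universal constant. For a horizon $T$, choose
$$\tau=\max\Big\{\sqrt\kappa,\ \frac{T}{4\log(e+\mu MT\Psi_0/\sigma^2)}\Big\}$$
to obtain the rate in Table 2.

The dependence on $N$ in (3.1) is also tight.

**Proposition 3.3.** *In the setting of Theorem 3.1, suppose $\tau N\ge36\kappa$. Some tuning of FedAc has time constant $\tau$, growth rate $\nu$, and, on every problem satisfying Assumption 1,*
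$$\limsup_{M\to\infty}\mathcal E=O\Big(\frac{Q^2\sigma^4}{\mu^5\tau^2r^2N^4}\Big).$$

**Remark.** The tuning of Yuan and Ma has growth rate $O(1/K)$. By (3.1), this is the smallest order that permits the overhead $r^{-6}$. Theorem 3.2 shows that the far less stable Nesterov tuning has the same overhead. This compares worst-case guarantees. On a particular problem the tempered method can do better, as their experiments show.

### 3.3 Bounds for general convex objectives

Following Yuan and Ma, we treat $\mu=0$ by running a method on
$$F_\lambda(w)=F(w)+\tfrac\lambda2\|w-w_0\|^2,\qquad\lambda>0.$$
Errors are still measured in $F$.

**Theorem 3.4.** *Consider Assumption 1 with $\mu=0$ and $\|w_0-w^*\|\le D$. Let $K\le T$, $R=T/K$, and $\varepsilon_Q=(Q\sigma^2D^5/(TR^3))^{1/3}$.*

*(a) For $T\ge50$ and suitable $\lambda,\tau$, vanilla FedAc satisfies*
$$\mathbb E[F(\bar x_T)-F^*]=\tilde O\Big(\frac{LD^2}{T^2}+\frac{\sigma D}{\sqrt{MT}}+\varepsilon_Q\Big).$$

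*(b) Take any $\lambda>0$ and any stationary method with time constant $T$ for curvatures in $[\lambda,L+\lambda]$. On some such problem, its floor is*
$$\Omega\Big(\min\Big\{\varepsilon_Q,\ \frac{LD^2}{R^2},\ \frac{\sigma D}{\sqrt{TR}}\Big\}\Big).$$

## 4 Proof sketch

This section states the main lemmas and explains how they fit together. The appendices contain the full proofs.

### 4.1 Proof sketch of Theorem 3.1

**Step 1: encoding the method as an analytic function.** The number $a_k=CA_\mu^{k-1}B$ is the response, $k$ steps later, to one gradient error on a quadratic of curvature $\mu$. For $|z|<e^{1/\tau}$, let
$$G(z)=\sum_{k\ge1}a_kz^k,\qquad \Phi(z)=1+(L-\mu)G(z).$$

**Lemma 4.1.** *In the setting of Theorem 3.1:*

*(a) $\Phi(1)=\kappa$, and $\Phi(z)\notin(-\infty,0]$ for $|z|<e^{1/\tau}$.*

*(b) $\operatorname{Re}\Phi(z)>0$ for $|z|<e^{-\nu}$.*

**Step 2: bounding the response within a round.** The value $\Phi(e^{-1/k})$ measures the response on the time scale $k$. By the Schwarz–Pick lemma, a function that omits a ray can decay at most quadratically as this scale shortens. A function with values in a half-plane can decay at most linearly. These two rates produce the exponents $6$ and $2$. Set
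$$a_*=\frac1{500\mu rN},\qquad \Lambda=\frac1{20a_*}=25\mu rN,\qquad s=\frac{\sigma a_*}{\sqrt K},\qquad k_0=\lfloor K/2\rfloor.$$

**Lemma 4.2.** *In the setting of Theorem 3.1, $\sum_{k\le k_0}|a_k|\ge a_*$.*

**Step 3: from response to discrepancy.** Each worker must therefore react to its own noise before that noise is averaged. Write $w=(x,y)\in\mathbb R^2$, and let the gradient noise be $(0,\xi)$ with $\xi\sim\mathcal N(0,\sigma^2/2)$.

**Lemma 4.3.** *Suppose also that $\mu I\preceq\nabla^2F\preceq(\mu+\Lambda)I$. If $t\bmod K\ge k_0$, each query point $w_t^m=(x_t^m,y_t^m)$ satisfies $\Pr(|y_t^m|\ge s/4)\ge1/2$.*

**Step 4: from discrepancy to bias.** We construct an objective on which any displacement in $y$ pushes $x$ in one fixed direction.

**Lemma 4.4.** *There is an $F:\mathbb R^2\to\mathbb R$ with minimizer $0$, a $Q$-Lipschitz Hessian, and $\frac43\mu I\preceq\nabla^2F\preceq(\mu+\Lambda)I$, such that*
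$$\partial_xF=2\mu x+\psi(x,y).$$
*The function $\psi$ is bounded and nonnegative, and*
$$\psi(x,y)\ge b:=\tfrac1{1280}\min\{Qs^2,\ s\sqrt{\mu\Lambda}\}\qquad\text{whenever }|y|\ge s/4 .$$

A convergent stationary method drives the long-run mean gradient to zero. The mean of $x$ must then settle at distance $\Omega(b/\mu)$ from the optimum.

### 4.2 Proof sketch of Theorem 3.2

We distinguish two kinds of rounds by the potential at their start. The threshold is
$$\Psi_c=\frac1{36^2Q^2\eta^3K^6}.$$
Below it, a worker typically moves so little during a round that the Hessian is almost constant. The instability then has no time to develop.

**Lemma 4.5.** *Start a noisy run and a noiseless run of (3.2) from the same state $S$, with $\Psi(S)\le\Psi_c$. For $k<K$, their query points satisfy*
$$\|y_k-y_k^\circ\|_{L^4}\le37\varrho,\qquad\text{where }\varrho=\eta\sigma K^{3/2}.$$

Above the threshold the workers may separate, and we do not bound their discrepancy. Since $\Psi$ is convex, averaging cannot increase its mean over the workers. The potential is also large enough that its contraction absorbs the noise of a single worker, up to the claimed overhead.

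## 5 Conclusions

For ill-conditioned, nearly quadratic objectives, the communication overhead of FedAc is optimal among stationary methods. Reaching it requires instability, and it is compatible with full acceleration.

Our lower bound concerns error averaged over stopping times. It does not cover methods that treat the steps of a round differently, such as those with server momentum or control variates, or methods with several coupled queries per step. When the second term in Theorem 3.1(a) is the smaller one, our upper and lower bounds differ. In particular, we do not prove that $T^{1/6}M^{1/2}$ rounds are necessary in the general convex case when $T\gg M^3$ and the problem constants are fixed.

---

# Appendices

Appendix A proves the lower bound, and Appendix B analyzes vanilla FedAc. Appendix C proves Proposition 3.3 and Theorem 3.4.

## A Analysis of stationary methods

Translation invariance gives $(I-A_\lambda)\mathbf e=\lambda B$. Hence
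$$(I-A_\lambda)^{-1}B=\mathbf e/\lambda\qquad\text{for }\lambda\in[\mu,L].\tag{A.1}$$

### A.1 Main theorem: Proof of Theorem 3.1

Take $F$ from Lemma 4.4 and the noise from Step 3. Neither depends on the method. Assumption 1 holds because $\mu+\Lambda\le L$ and $\mathbb E\xi^4=3\sigma^4/4$.

Let $X_t\in\mathbb R^p$ be the first column of $\mathbb E\bar S_t$, and let $\psi_t=\frac1M\sum_m\mathbb E\psi(w_t^m)$. Synchronization does not change $\bar S_t$, so
$$X_{t+1}=A_{2\mu}X_t-B\psi_t.\tag{A.2}$$
The matrix $A_{2\mu}$ has spectral radius below one and $\psi_t$ is bounded. Thus $X_t$ is bounded.

Average (A.2) over $t<n$, apply (A.1), and multiply by $\hat C$. The first coordinate $\hat x_t$ of the output satisfies
$$\frac1n\sum_{t<n}\mathbb E\hat x_t=-\frac1{2\mu n}\sum_{t<n}\psi_t+o(1).$$
By Lemmas 4.3 and 4.4, $\psi_t\ge b/2$ on at least half the steps of each round, and $\psi_t\ge0$ on the rest. Therefore
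$$\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\hat x_t\le-\frac b{8\mu}.\tag{A.3}$$
Strong convexity and Jensen's inequality give $\mathcal E\ge b^2/(128\mu)$. This is (3.1), since
$$\frac{Q^2s^4}\mu=\frac{Q^2\sigma^4}{500^4\mu^5\tau^2r^2N^4},\qquad \Lambda s^2=\frac{\sigma^2}{10^4\mu\tau N}.$$
Parts (a) and (b) are the cases $\nu=\infty$ and $\nu=0$. ∎

**Remark (finite time).** Start at the optimum $w_0=0$, and let $z=e^{-1/\tau}$. By (A.2),
$$\sum_tz^tCX_t=-\frac{G(z)}{1+\mu G(z)}\sum_tz^t\psi_t.$$
Inequality (A.4) below, applied to $\sqrt\Phi$, gives $\Phi(z)\ge\kappa/4$. Hence $G(z)\ge1/(5\mu)$.

The steps covered by Lemma 4.3 have total weight at least $z^{K/2}/(1+z^{K/2})\ge1/3$ under the weights $(1-z)z^t$. It follows that
$$(1-z)\sum_tz^tCX_t\le-\frac b{36\mu}.$$
So (3.1) also holds for the averaged query point at an independent geometric time with mean at most $\tau$.

### A.2 Range of the transfer function: Proof of Lemma 4.1

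By (A.1), $G(1)=1/\mu$, so $\Phi(1)=\kappa$. For complex $\lambda$, the matrix determinant lemma gives
$$\det(I-zA_\lambda)=\det(I-zA_\mu)\,\frac{(L-\lambda)+(\lambda-\mu)\Phi(z)}{L-\mu}.$$
Consequently, if $\Phi(z)=(\lambda-L)/(\lambda-\mu)$, then $1/z$ is an eigenvalue of $A_\lambda$. The map $\lambda\mapsto(\lambda-L)/(\lambda-\mu)$ sends $(\mu,L]$ onto $(-\infty,0]$. This proves (a).

The same map sends the open disc $\mathcal D$ with diameter $[\mu,L]$ onto the open left half-plane. We show that $A_\lambda$ has spectral radius at most $e^\nu$ for every $\lambda\in\mathcal D$. Then $\operatorname{Re}\Phi\ge0$ on $|z|<e^{-\nu}$, and (b) follows from $\Phi(0)=1$ and the minimum principle.

The argument prescribes Hessians along a trajectory, as Yuan and Ma did in one dimension.

*A run with distinct queries.* For $\lambda_0\in(\mu,L)$,
$$\sum_{k\ge1}CA_{\lambda_0}^{k-1}Bz^k=\frac{G(z)}{1+(\lambda_0-\mu)G(z)}.$$
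The function $G$ is rational and nonconstant. So for all but at most one $\lambda_0$, the right side has a finite pole and is not a polynomial.

Fix such a $\lambda_0$. No row $CA_{\lambda_0}^i$ vanishes. These rows tend to zero, and a repetition would make them eventually periodic, so they are distinct. For generic $S_0$, the noiseless run on $\frac{\lambda_0}2\|w\|^2$ in $\mathbb R^2$ therefore has distinct queries $w_0,\dots,w_{t-1}$.

*Prescribing Hessians.* Let $H_0,\dots,H_{t-1}$ be symmetric with spectra in $(\mu,L)$. Choose disjoint balls of radius $\rho$ around the $w_i$. Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[0,\infty)$. Add to the quadratic the terms
$$\tfrac12\,\chi\Big(\epsilon\log\frac{\|w-w_i\|}\rho\Big)\big\langle w-w_i,(H_i-\lambda_0I)(w-w_i)\big\rangle.$$
The gradient at $w_i$ is unchanged, and the Hessian equals $H_i$ near $w_i$. Throughout the $i$th ball, the distance of the Hessian from the segment between $\lambda_0I$ and $H_i$ is at most a constant times $\epsilon$. For small $\epsilon$, its spectrum lies in $[\mu,L]$.

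The new function is smooth and is quadratic outside a compact set. Replacing it by $h^2F(\cdot/h)$, and $S_0$ by $hS_0$, makes its Hessian $Q$-Lipschitz for large $h$.

*Realizing a complex curvature.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\lambda\in\mathcal D$ and $A_\lambda v=\zeta v$ with $v\ne0$. Put $\delta_i=\zeta^iCv$ and $\lambda_c=(L+\mu)/2$, and define
$$H_iu=\lambda_cu+(\lambda-\lambda_c)\frac{\delta_i}{\delta_i^\dagger}\,u^\dagger ,$$
where $\dagger$ is complex conjugation. If $\delta_i=0$, take $H_i=\lambda_cI$.

For $\delta_i\neq0$, this real-linear map is symmetric, with eigenvalues $\lambda_c\pm|\lambda-\lambda_c|\in(\mu,L)$. In both cases $H_i\delta_i=\lambda\delta_i$. For small $\epsilon'>0$, the runs from $S_0$ and $S_0+\epsilon'v$ thus differ by exactly $\epsilon'\zeta^iv$ at each step $i\le t$.

Hence $|\zeta|^t\le c_\nu e^{\nu t}$. Since $t$ is arbitrary, $|\zeta|\le e^\nu$. ∎

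### A.3 Response within a round: Proof of Lemma 4.2

Suppose $\varphi$ maps the unit disc analytically into the right half-plane. The Schwarz–Pick lemma gives $|\varphi'(z)|\le2|\varphi(z)|/(1-|z|^2)$. Along a radius $|z|=e^{-u}$, the derivative of $\log|\varphi|$ in $u$ is therefore at most $1/\sinh u\le1/u$ in absolute value.

Integrating and rescaling to a disc of radius $e^h$ yields
$$|\varphi(e^{-u+i\vartheta})|\le\frac{u'+h}{u+h}\,|\varphi(e^{-u'+i\vartheta})|\qquad(-h<u\le u').\tag{A.4}$$
Let $\phi(u)=\max_{|z|=e^{-u}}|\Phi(z)|$. By Lemma 4.1, (A.4) applies to $\sqrt\Phi$ with $h=1/\tau$, and to $\Phi$ with $h=-\nu$. This gives
$$\phi(u)\le\Big(\frac{1+u'\tau}{1+u\tau}\Big)^2\phi(u')\qquad(0\le u\le u'),\tag{A.5}$$
$$\phi(u)\le\frac{u'-\nu}{u-\nu}\,\phi(u')\qquad(\nu<u\le u').\tag{A.6}$$

Put $U=1+L\sum_{k\le k_0}|a_k|$ and $u_0=10/K$. The Taylor polynomial $\Phi_0$ of $\Phi$ of degree $k_0$ is bounded by $U$ on the unit disc. Apply the maximum principle to $(\Phi-\Phi_0)/z^{k_0+1}$. Since $k_0+1\ge K/2$, and $\phi(u_0/2)\le4\phi(u_0)$ by (A.5),
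$$\phi(u_0)\le U+e^{-(k_0+1)u_0/2}\big(\phi(u_0/2)+U\big)\le U+\tfrac1{12}\big(4\phi(u_0)+U\big).$$
Thus $\phi(u_0)\le2U$.

If $N=r$, then (A.5) gives
$$\kappa\le\phi(0)\le(1+10r)^2\cdot2U\le242\,rNU.$$
If $N<r$, then $\nu\le N/\tau$. Use (A.5) from $0$ to $2N/\tau$, and (A.6) from $2N/\tau$ to $u_0$:
$$\kappa\le(1+2N)^2\cdot\frac{10r}N\cdot2U\le180\,rNU.$$
In both cases $U\ge\kappa/(250rN)\ge2$. Hence $L\sum_{k\le k_0}|a_k|=U-1\ge U/2\ge La_*$. ∎

### A.4 Discrepancy lower bound: Proof of Lemma 4.3

Let $j$ be the first index with $\sum_{k\le j}|a_k|\ge a_*$. Lemma 4.2 gives $j\le k_0$. By Cauchy–Schwarz,
$$s_j^2:=\frac{\sigma^2}2\sum_{k\le j}a_k^2\ge\frac{\sigma^2a_*^2}{2j}\ge s^2 .$$
No averaging occurs at times $t-j+1,\dots,t$. Condition on the worker's state at time $t-j$, and count steps from there.

Let $w_i$ be its queries and $w_i^\circ$ those of the noiseless continuation. Put
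$$\delta_i=w_i-w_i^\circ,\qquad e_i=\nabla F(w_i)-\nabla F(w_i^\circ)-\mu\delta_i.$$
Then $e_0=0$, $\|e_i\|\le\Lambda\|\delta_i\|$, and
$$\delta_i=-\sum_{l=0}^{i-1}a_{i-l}(0,\xi_l)-\sum_{l=1}^{i-1}a_{i-l}e_l .$$
Let $\delta^*=\max_{i\le j}\|\delta_i\|_{L^2}$. By the minimality of $j$, the second sum has $L^2$ norm at most $\Lambda a_*\delta^*=\delta^*/20$. So $\delta^*\le s_j+\delta^*/20$, and that norm is at most $s_j/19$.

Thus $y_t^m$ is a Gaussian of variance $s_j^2$ plus a remainder of $L^2$ norm at most $s_j/19$. Whatever its mean, the Gaussian lies in $[-s_j/2,s_j/2]$ with probability at most $1/\sqrt{2\pi}<0.4$. The remainder exceeds $s_j/4$ in absolute value with probability at most $16/361<0.1$. Outside these two events, $|y_t^m|\ge s_j/4\ge s/4$. ∎

### A.5 The hard objective: Proof of Lemma 4.4

Let $h(\rho)=\frac13+\rho^2-\frac13\rho^3$ for $0\le\rho\le1$, and $h(\rho)=\rho$ for $\rho\ge1$.

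The function $h(\|w\|)$ is $C^2$, and its gradient has norm at most $1$. With $\rho=\|w\|$, its Hessian eigenvalues are $2-2\rho$ and $2-\rho$ inside the unit disc, and $0$ and $1/\rho$ outside. All of them lie in $[0,2]$.

Along a unit direction at cosine $\omega$ to $w$, the third derivatives of $\|w\|^3/3$ and $\|w\|$ are $3\omega-\omega^3$ and $-3\omega(1-\omega^2)/\rho^2$. Both are bounded by $2$ in the regions where they are used. A symmetric trilinear form attains its norm on the diagonal, so the Hessian of $h(\|w\|)$ is $2$-Lipschitz.

Set $\ell=\max\{\Lambda/Q,\ s\sqrt{\Lambda/\mu}\}$, and define
$$F_1(x)=x-\arctan x,\qquad F_2(x,y)=x+h\big(\|(x-2,y)\|\big),$$
$$F(w)=\mu\|w\|^2+\mu\ell^2F_1(x/\ell)+\tfrac14\Lambda\ell^2F_2(w/\ell).$$
Each term has zero gradient at the origin. We have $|F_1''|\le2/3$, $|F_1'''|\le2$, and $\Lambda\ge25\mu$. Therefore
$$\tfrac43\mu I\preceq\nabla^2F\preceq\big(\tfrac83\mu+\tfrac12\Lambda\big)I\preceq(\mu+\Lambda)I,$$
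and $\nabla^2F$ has Lipschitz constant at most $(2\mu+\Lambda/2)/\ell\le Q$.

The remaining part of $\partial_xF$ is
$$\psi=\mu\ell\,F_1'(x/\ell)+\tfrac14\Lambda\ell\,(\partial_xF_2)(w/\ell).$$
Here $F_1'(x)=x^2/(1+x^2)\in[0,1]$ and $\partial_xF_2\in[0,2]$, so $\psi$ is bounded and nonnegative. Note that $b=\Lambda s^2/(1280\ell)$ and $s\le\ell$.

If $|x|\ge\ell$, then $\psi\ge\mu\ell/2\ge\Lambda s^2/(2\ell)\ge b$. For the other case, observe that when $|x|\le1$,
$$\partial_xF_2(x,y)=1-\frac{2-x}{\sqrt{(2-x)^2+y^2}}\ge1-\frac3{\sqrt{9+y^2}}\ge\frac{\min\{y^2,1\}}{20}.$$
The last step uses concavity in $y^2$ and $1-3/\sqrt{10}>1/20$. So if $|x|\le\ell$ and $|y|\ge s/4$, then
$$\psi\ge\frac{\Lambda\ell}4\cdot\frac{s^2}{320\ell^2}=b.\qquad∎$$

## B Analysis of vanilla FedAc

In this appendix $x,y,z\in\mathbb R^d$ are the sequences in (3.2). Recall that $\eta\le1/L$ and $\eta=\theta\gamma=\mu\gamma^2$.

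### B.1 Main theorem and lemmas: Proof of Theorem 3.2

We use Lemma 4.5 and two further lemmas, which are proved in Appendix B.2.

**Lemma B.1.** *Fix a state $S$ and a number $\rho\ge\sqrt{(1-\theta)\Psi(S)}$. There is a vector $V\in\mathbb R^{d+1}$ with $\|V\|=\rho$ such that, for every $e$, a step with gradient $\nabla F(y)+e$ satisfies*
$$\Psi(S^+)\le\|V-\sqrt\eta\,(e,0)\|^2 .$$

**Lemma B.2.** *If $V$ is fixed, $\mathbb EW=0$ and $\mathbb E\|W\|^4\le v^4$, then $\mathbb E\|V+W\|^4\le(\|V\|^2+4v^2)^2$. Consequently, a sum of $k$ martingale differences with this conditional moment bound has $L^4$ norm at most $2v\sqrt k$.*

*Proof of Theorem 3.2.* At curvature $\lambda$, the characteristic polynomial of (3.2) is
$$\zeta^2-\tfrac{2}{1+\theta}(1-\eta\lambda)\zeta+\tfrac{1-\theta}{1+\theta}(1-\eta\lambda).$$
Since $0\le1-\eta\lambda\le1-\theta^2$, its discriminant is nonpositive and its roots have modulus at most $1-\theta$. So the method has time constant $\tau$.

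Lemmas B.1 and B.2 show that a local step satisfies
$$\mathbb E\Psi(S^+)\le(1-\theta)\mathbb E\Psi(S)+\eta\sigma^2,\qquad
\|\Psi(S^+)\|_{L^2}\le(1-\theta)\|\Psi(S)\|_{L^2}+4\eta\sigma^2.\tag{B.1}$$
Since $\Psi$ is convex, a bound on either quantity that holds for all workers also holds for their average state.

The average state follows (3.2) with gradient error $b_t+\bar\xi_t$, where $b_t=\frac1M\sum_m\nabla F(y_t^m)-\nabla F(\bar y_t)$. Taylor expansion at $\bar y_t$ gives, for any point $y'$,
$$\|b_t\|\le\frac Q{2M}\sum_m\|y_t^m-\bar y_t\|^2\le\frac Q{2M}\sum_m\|y_t^m-y'\|^2.\tag{B.2}$$
Apply Lemma B.1, independence of the noise, and $\|u+v\|^2\le(1+\frac\theta2)\|u\|^2+(1+\frac2\theta)\|v\|^2$. This yields
$$\mathbb E\Psi(\bar S_{t+1})\le\big(1-\tfrac\theta2\big)\mathbb E\Psi(\bar S_t)+3\gamma\,\mathbb E\|b_t\|^2+\frac{\eta\sigma^2}M.\tag{B.3}$$

**Case I: $K\le\tau$.** Put
$$E_0=\frac{2\gamma\sigma^2}M+3\cdot10^6\,\frac{Q^2\varrho^4}\mu.$$
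Condition on the common state $S$ at the start of a round. We claim that after $k\le K$ steps,
$$\mathbb E\Psi(\bar S_k)\le\big(1-\tfrac{k\theta}4\big)\Psi(S)+\tfrac{k\theta}2E_0.\tag{B.4}$$
We use $k\theta\le1$ and the inequality $e^{-u}\le1-u/2$ on $[0,1]$.

Suppose $\Psi(S)\le\Psi_c$. Lemma 4.5 and (B.2) with $y'=y_k^\circ$ give $\mathbb E\|b_k\|^2\le5\cdot10^5Q^2\varrho^4$ for $k<K$. The last two terms of (B.3) then sum to at most $\theta E_0/2$, and (B.4) follows.

Suppose instead that $\Psi(S)>\Psi_c$. Then
$$\Psi(S)E_0\ge\frac{3\cdot10^6}{36^2}\cdot\frac{\eta\sigma^4}\mu\ge4\gamma^2\sigma^4,$$
so $\gamma\sigma^2\le(\Psi(S)+E_0)/4$. By (B.1) and convexity,
$$\mathbb E\Psi(\bar S_k)\le\big(1-\tfrac{k\theta}2\big)\Psi(S)+k\theta\gamma\sigma^2,$$
which again gives (B.4).

Subtract $2E_0$ from both sides of (B.4) and iterate over the rounds. We obtain $\mathbb E\Psi(\bar S_t)\le e^{-\theta t/4}\Psi_0+2E_0$, which implies the stated bound.

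**Case II: $K>\tau$.** By (B.1), $\mathbb E\Psi(\bar S_t)\le e^{-\theta t}\Psi_0+\gamma\sigma^2$. This proves the theorem if $\gamma\sigma^2\le e^{-\theta t/4}\Psi_0$, so assume the reverse inequality.

A query point is a convex combination of $x$ and $z$, so $\|y-w^*\|^2\le2\Psi/\mu$. By (B.1) and (B.2) with $y'=w^*$,
$$\|b_j\|_{L^2}\le\frac Q\mu\big((1-\theta)^j\Psi_0+4\gamma\sigma^2\big).$$
Also $\sum_{j<t}(1-\frac\theta2)^{t-1-j}(1-\theta)^{2j}\le2e^{-\theta t/2}/\theta$. Iterating (B.3) gives
$$\mathbb E\Psi(\bar S_t)\le e^{-\theta t/2}\Psi_0+\frac{2\gamma\sigma^2}M+\frac{Q^2}{\mu^3}\big(12e^{-\theta t/2}\Psi_0^2+192\gamma^2\sigma^4\big).$$
The last term is at most $204\,Q^2\sigma^4/(\mu^5\tau^2)$. ∎

### B.2 One-step estimates: Proofs of Lemmas B.1 and B.2

*Proof of Lemma B.1.* Assume $w^*=0$ and $F^*=0$. Let $g=\nabla F(y)$, and let $S^\circ=(x^\circ,z^\circ)$ be the result of the exact step. We first repeat the standard potential argument for Nesterov's method. Smoothness and strong convexity give
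$$F(x^\circ)\le(1-\theta)\big[F(x)+\langle g,y-x\rangle\big]+\theta\big[\langle g,y\rangle-\tfrac\mu2\|y\|^2\big]-\tfrac\eta2\|g\|^2.$$
Convexity of the squared norm gives
$$\tfrac\mu2\|z^\circ\|^2\le\tfrac\mu2\big[(1-\theta)\|z\|^2+\theta\|y\|^2\big]-\theta\langle g,(1-\theta)z+\theta y\rangle+\tfrac\eta2\|g\|^2 .$$
In the sum of these inequalities, the inner products combine to $(1-\theta)\langle g,(1+\theta)y-x-\theta z\rangle=0$. Hence $\Psi(S^\circ)\le(1-\theta)\Psi(S)\le\rho^2$.

Now $S^+=S^\circ-(\eta e,\gamma e)$. By smoothness,
$$\Psi(S^+)\le\Psi(S^\circ)-2\sqrt\eta\,\langle u,e\rangle+\eta\|e\|^2,\qquad u=\frac{\eta\nabla F(x^\circ)+\theta z^\circ}{2\sqrt\eta}.$$
Moreover, $\|u\|^2\le\frac\eta2\|\nabla F(x^\circ)\|^2+\frac\mu2\|z^\circ\|^2\le\Psi(S^\circ)$. Take $V=(u,\sqrt{\rho^2-\|u\|^2})$. ∎

*Proof of Lemma B.2.* Expanding the fourth power and using $\mathbb EW=0$,
$$\mathbb E\|V+W\|^4\le\|V\|^4+6\|V\|^2v^2+4\|V\|v^3+v^4\le(\|V\|^2+4v^2)^2.$$
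By Minkowski's inequality, each martingale step therefore increases the squared $L^4$ norm by at most $4v^2$. ∎

### B.3 Discrepancy below the threshold: Proof of Lemma 4.5

*Movement within a round.* Whatever gradients are used, (3.2) implies
$$x^+-x=\theta(z^+-x),\qquad y-x=\tfrac\theta{1+\theta}(z-x).$$
If $\Psi(S_i)\le P$ for all $i\le k$, then each $x_i$ and $z_i$ is within $\sqrt{2P/\mu}$ of $w^*$. Hence
$$\|y_k-x_0\|\le3K\sqrt{\eta P}\qquad(k<K).\tag{B.5}$$

Let $H=\nabla^2F(x_0)$. Run (3.2) on $\frac12\langle w,Hw\rangle$ from the zero state, with a single gradient error $e$ at step $0$. Write its $k$th query as $-\Gamma_ke$. By Lemma B.1, its potential never exceeds $\eta\|e\|^2$. So (B.5) gives $\|\Gamma_k\|\le3K\eta$ for $k<K$.

For the noisy run on $F$, now set
$$P=\max_{k<K}\Psi(S_k),\qquad \mathcal G=\{P\le4\Psi_c\},\qquad \delta_k=y_k-y_k^\circ.$$
The potential of the noiseless run is always at most $\Psi(S_0)\le P$.

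*On $\mathcal G$.* By linearity,
$$\delta_k=-\sum_{j<k}\Gamma_{k-j}(\xi_j+e_j),\qquad e_j=\nabla F(y_j)-\nabla F(y_j^\circ)-H\delta_j .$$
By (B.5), both $y_j$ and $y_j^\circ$ are within $6K\sqrt{\eta\Psi_c}=1/(6Q\eta K^2)$ of $x_0$. Thus $\|e_j\|\le\|\delta_j\|/(6\eta K^2)$.

By Lemma B.2, the noise sum has $L^4$ norm at most $6\varrho$. Therefore
$$\|\delta_k\mathbf 1_{\mathcal G}\|_{L^4}\le6\varrho+\frac1{2K}\sum_{j<k}\|\delta_j\mathbf 1_{\mathcal G}\|_{L^4}.$$
Induction gives $\|\delta_k\mathbf 1_{\mathcal G}\|_{L^4}\le12\varrho$.

*Off $\mathcal G$.* We dominate $\sqrt{\Psi(S_k)}$ by the norm of a martingale $X_k\in\mathbb R^{d+1}$. The rotation device is in the spirit of Kallenberg and Sztencel (1991).

Choose $X_0$ with $\|X_0\|^2=\Psi(S_0)$. Given $X_k$ with $\|X_k\|^2\ge\Psi(S_k)$, take $V_k$ from Lemma B.1 with $\rho=\|X_k\|$. Let $O_k$ be the reflection sending $V_k$ to $X_k$, or the identity if they coincide. Set
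$$X_{k+1}=X_k-\sqrt\eta\,O_k(\xi_k,0).$$
Then $\|X_{k+1}\|^2\ge\Psi(S_{k+1})$. The matrix $O_k$ is determined before $\xi_k$ is drawn, so $X_k$ is a martingale.

Let $Y=\max_{k<K}\|X_k-X_0\|$. Lemma B.2 and Doob's inequality give $\|Y\|_{L^4}\le3\sigma\sqrt{K\eta}$. Off $\mathcal G$,
$$\sqrt P\le\sqrt{\Psi_c}+Y\le\tfrac12\sqrt P+Y,$$
so $\sqrt P\le2Y$. By (B.5), $\|\delta_k\|\le6K\sqrt{\eta P}\le12K\sqrt\eta\,Y$. Hence $\|\delta_k\mathbf 1_{\mathcal G^c}\|_{L^4}\le36\varrho$.

The lemma follows because $12^4+36^4\le37^4$. ∎

## C Intermediate stability and general convex objectives

### C.1 Proof of Proposition 3.3

We use the following results from Appendix C of Yuan and Ma (2020). Consider FedAc with
$$\eta\le\frac1L,\qquad\eta\le\gamma\le\sqrt{\eta/\mu},\qquad\alpha=\frac3{2\gamma\mu}-\frac12,\qquad\beta=\frac{2\alpha^2-1}{\alpha-1}.$$
Put $\nu_0=\gamma^2\mu/\eta$ if $\gamma>\eta$, and $\nu_0=0$ if $\gamma=\eta$.

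1. A noiseless single-worker step multiplies $F(w^{\rm ag})-F^*+\frac\mu6\|w-w^*\|^2$ by at most $1-\gamma\mu/3$ (proof of their Lemma C.2).
2. In a fixed norm, the difference of two such runs grows by a factor of at most $1+\nu_0$ per step (Propositions C.7 and C.8).
3. The floor is at most $132\,e^{4K\nu_0}\eta^4Q^2K^2\sigma^4/\mu$, plus a term proportional to $1/M$ (Lemmas C.2 and C.3).

Choose $\gamma=6/(\mu\tau)$ and $\eta=\min\{\gamma,36/(\mu\tau N)\}$. The hypothesis gives $\eta\le1/L$. If $N\le6$, then $\eta=\gamma$ and $\nu_0=0$. Otherwise $\nu_0=N/\tau\le\min\{\nu,1/K\}$. In both cases $\gamma\le\sqrt{\eta/\mu}$.

Statement 1 gives time constant $\tau$, and statement 2 gives growth rate $\nu$. Statement 3, with $K\nu_0\le1$ and $K=\tau/r$, gives the floor. ∎

### C.2 Proof of Theorem 3.4

**(a)** Take $\tau=T/(8\log T)\ge\sqrt2$ and
$$\lambda=\max\Big\{\frac{2L}{\tau^2},\ \frac\sigma{D\sqrt{M\tau}},\ \frac{Q^{1/3}\sigma^{2/3}K}{D^{1/3}\tau^{4/3}}\Big\}.$$
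The condition number of $F_\lambda$ is at most $1+\tau^2/2\le\tau^2$, so Theorem 3.2 applies. Let $w_\lambda^*$ minimize $F_\lambda$. Then $\Psi_0=F(w_0)-F(w_\lambda^*)\le LD^2/2$, and
$$F(w)-F^*\le F_\lambda(w)-F_\lambda(w_\lambda^*)+\tfrac\lambda2D^2 .$$
At $t=T$, each of the three terms in Theorem 3.2 is $O(\lambda D^2)$. This proves (a).

**(b)** Let $\varepsilon$ be the minimum in the statement, and take $w_0=0$.

Suppose $\lambda D^2\ge\varepsilon/500$. Use the noiseless objective $\frac{\lambda'}2(w-D)^2$ with $\lambda'=\min\{\lambda,L\}$. The method converges to $\lambda'D/(\lambda+\lambda')\le D/2$. Its floor is at least $\lambda'D^2/8\ge\varepsilon/4000$.

Otherwise $L/\lambda\ge500R^2$. Apply Theorem 3.1(a) with $\mu=\lambda$, smoothness $L+\lambda$, and $\tau=T$. Call its objective $\tilde F$, and set $F=\tilde F-\frac\lambda2\|w\|^2$.

By Lemma 4.4, $F$ has minimizer $0$, a $Q$-Lipschitz Hessian, and curvature in $[\lambda/3,25\lambda R^2]\subset[0,L]$. The method runs on $F_\lambda=\tilde F$, so the bias bound (A.3) applies. The floor in $F$ is therefore
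$$\Omega\Big(\min\Big\{\frac{Q^2\sigma^4}{\lambda^5T^2R^6},\ \frac{\sigma^2}{\lambda TR}\Big\}\Big).$$
Since $\lambda\le\varepsilon/D^2$, the two terms are at least $\varepsilon_Q^6/\varepsilon^5$ and $\sigma^2D^2/(TR\varepsilon)$, respectively. Both are at least $\varepsilon$. ∎
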